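\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Exact Limits of Throughput and Availability\\ for Any Number of Resources:\\ \Large Optimal tails at integer thresholds for all self-bounding functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\maintext}{Let $n\ge\kappa\ge1$ be integers. Let $Z$ be a self-bounding function of $n$ independent random variables, with availability $\alpha=\Prob(Z<\kappa)$ and throughput $\tau=\E[\min(Z/\kappa,1)]$. There are $j\in\{1,\dots,\kappa\}$ and $p\in[0,1]$ such that the shifted binomial $\kappa-j+B_{n,p}$ has availability $\alpha$ and throughput at most $\tau$. Moreover,
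\[ \tau\ \ge\ T_\kappa(\alpha). \]}

\begin{document}
\maketitle

\begin{abstract}
Independent, heterogeneous users request bundles of resources. A bundle contains at most one unit of each resource, and each resource has integer supply $\kappa$. We determine the exact worst-case tradeoff between availability, the probability that no resource runs out, and throughput, the expected utilization of the most loaded resource. It is the tradeoff of a single resource under Poisson demand, however many resources there are.

The bound holds for every self-bounding function on every product probability space, with no monotonicity assumption. It turns the inequality of Boucheron, Lugosi and Massart into an optimal upper-tail bound at integer thresholds. We also solve the problem for each fixed number $n\ge\kappa$ of variables, where shifted binomials are extremal, and show that the tail of an integer-valued self-bounding function crosses each Poisson tail at most once. The proofs use an exact isoperimetric theorem for Hamming distance on arbitrary product spaces, which we also prove. The case of one resource is the conjecture of Ganesh, Hartline, Sinha and vonAllmen at integer supply.
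\end{abstract}

\section{Introduction}

We study the \emph{Multi-Resource Soup Kitchen Problem}:
\begin{quote}
A kitchen stocks $\kappa$ units of each of $m$ ingredients. Each of $n$ diners independently orders a dish that needs at most one unit of every ingredient. The diners' tastes are otherwise arbitrary. Every evening an auditor records how much was used of the ingredient that came closest to running out. If this amount is low on average, how often can the kitchen be short of something?
\end{quote}

Write $D_i\in[0,1]^m$ for diner $i$'s order and $Z=\max_a\sum_iD_{i,a}$ for the \emph{bottleneck load}. The availability is $\alpha=\Prob(Z<\kappa)$ and the throughput is $\tau=\E[\min(Z/\kappa,1)]$. Ganesh, Hartline, Sinha and vonAllmen \cite{GHSV} posed the problem for $m=1$. They bounded $\tau$ from below in terms of $\alpha$, and conjectured that Poisson demand is the worst case.

The systems that motivate the problem have many resources. A passenger occupies several flight legs, a cloud job needs both processors and memory, and a blockchain transaction consumes computation, bandwidth and storage. Applying a single-resource bound to each resource and taking a union bound loses a factor of $m$.

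A direct analysis faces two difficulties. The bottleneck load is not a sum. It is also not monotone in a diner's choice of dish: switching dishes relieves one ingredient and strains another, and which dish is worse depends on what everyone else orders. We show that the single-resource Poisson curve is nevertheless the exact answer at integer supply.

\subsection*{Results}

We use only that the bottleneck load is \emph{self-bounding} \cite{BLM}. This means that changing one diner's order can lower $Z$ by at most one, and that these possible decreases add up to at most $Z$. Let $B_{n,p}$ be a binomial variable and $Y_\lambda$ a Poisson variable with mean $\lambda$. For an integer $\kappa\ge1$, define the decreasing \emph{Poisson curve} $T_\kappa$ by $T_\kappa(0)=1$ and
\[ T_\kappa\big(\Prob(Y_\lambda<\kappa)\big)=\E[\min(Y_\lambda/\kappa,1)],\qquad\lambda\ge0. \]

\begin{mainthm}\maintext\end{mainthm}

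Shifted binomials are themselves self-bounding, so the first statement is optimal for every $n$, $\kappa$ and $\alpha$. The second is optimal when $n$ is unrestricted. Corollary~\ref{cor:mean} deduces the largest possible value of $\Prob(Z\ge\kappa)$ given an upper bound on $\E[Z]$.

For integer-valued self-bounding functions we compare whole distributions (Theorem~\ref{thm:integer}). If $\Prob(Z\ge k)\le\Prob(Y_\lambda\ge k)$ at one integer $k\ge1$, then the same holds at every larger integer. This applies to bottleneck loads of zero-one orders. It also applies to the size of the largest subsequence of an independent sample that has a given hereditary property, such as being increasing.

Both theorems are proved by induction on $n$. When $n$ is small relative to $\kappa$, the bound on the sum of the decreases is not binding. Here we solve the problem for all functions with bounded differences (Theorem~\ref{thm:iso}). When $n$ is large, we show that in a worst counterexample every variable has more influence than a trial of the corresponding binomial. These influences then add up to more than self-bounding permits. A comparison of binomial curves (Lemma~\ref{lem:order}) shows that one of the two arguments always applies.

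\subsection*{Characterization of Throughput versus Availability}

For integer $\kappa$ and every $m\ge1$, the infimum of the throughput of kitchens with availability $\alpha$ is $T_\kappa(\alpha)$. The case $m=1$ proves the conjecture of \cite{GHSV} at integer supply.

The restriction to integers is needed. For real $\kappa\ge1$, applying Theorem~\ref{thm:main} to $Z\lfloor\kappa\rfloor/\kappa$ gives $\tau\ge T_{\lfloor\kappa\rfloor}(\alpha)$. Many rare orders of size $\kappa/\lceil\kappa\rceil$ approach $T_{\lceil\kappa\rceil}(\alpha)$. When $\kappa>1$ is not an integer and $0<\alpha<1$, this is strictly less than the throughput of unit Poisson demand with the same availability. We do not determine the curve at such supplies.

\subsection*{Applications}

Section~\ref{sec:price} shows that the Poisson benchmark of \cite{GHSV} for posted prices is a welfare guarantee at integer supply. Section~\ref{sec:tfm} treats blockchains that meter several resources. There, a target for bottleneck utilization bounds the frequency of overfull blocks, with no loss in the number of resources.

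\subsection*{Related Work}

Chawla, Devanur and Lykouris \cite{CDL} identify Poisson demand as the worst case for one resource and zero-one demands. Ganesh et al.\ \cite{GHSV} allow demands in $[0,1]$. Their bounds come from convex test functions and do not reach the Poisson curve. We take from them the idea of bounding a tail through the truncated mean. Self-bounding functions are closed under truncation, and this makes the truncated mean the right parameter for an exact result.

Talagrand \cite{Tal} proved concentration for largest subsequences with a hereditary property. Boucheron, Lugosi and Massart \cite{BLM} introduced self-bounding functions and proved that $\E[Z]\le\mu\le\kappa$ implies
\begin{equation}\label{eq:blm}
\Prob(Z\ge\kappa)\le e^{\kappa-\mu}(\mu/\kappa)^\kappa .
\end{equation}
See \cite{MR,Von} for extensions and \cite{HKLR} for an application to routing. For fixed $\mu/\kappa\in(0,1)$, our optimal bound is smaller than \eqref{eq:blm} by a factor of order $\sqrt\kappa$. For sums, Bentkus \cite{Ben} gives bounds within a constant factor of binomial tails. The recent exact results on Samuels' conjecture \cite{Lin,HN} concern sums of unbounded variables with prescribed means, and we do not use them.

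Harper \cite{Har} solved the isoperimetric problem on the uniform cube, and Bollob\'as and Leader \cite{BL} treated monotone sets under a common bias. For general product spaces, exponential estimates are classical \cite{McD,Tal}. Our proof of Theorem~\ref{thm:iso} borrows three devices: reduction to two-point laws, as in \cite{Sam}; compressions, as in \cite{BL}; and varying two biases at a time, as in \cite{Hoe,CDL}.

\section{The Multi-Resource Soup Kitchen Problem}

\subsection{Model}

Let $X_1,\dots,X_n$ be independent random variables with values in arbitrary measurable spaces. Let $Z=f(X_1,\dots,X_n)$ for a measurable $f\ge0$, and write $f_i(x)$ for the infimum of $f$ over all changes to coordinate $i$ of $x$. We call $f$, and $Z$, \emph{self-bounding} if at every point
\begin{equation}\label{eq:sb}
f-f_i\le1\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i=1}^n(f-f_i)\le f .
\end{equation}
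A function has \emph{bounded differences} if changing one coordinate changes its value by at most one. This is the first condition in \eqref{eq:sb}.

The bottleneck load is self-bounding. Indeed, if resource $a$ attains the maximum, then $f-f_i\le D_{i,a}$, and these bounds add up to $f$.

The model also covers substitutable resources. Suppose diner $i$ draws a finite menu $C_i\subset[0,1]^m$ and accepts any mixture of its entries. By the minimax theorem, the least achievable bottleneck load is $\max_w\sum_i\min_{y\in C_i}\langle w,y\rangle$, where $w$ ranges over probability vectors. This is self-bounding by the same argument.

Condition \eqref{eq:sb} survives restricting the range of a variable, fixing a variable, adding a dummy variable, and multiplying $f$ by a constant in $[0,1]$. It also survives replacing $f$ by $\min(f,\kappa)$. At a point where $f=\kappa+t$ with $t>0$, the decreases become $(f-f_i-t)_+$. Either they all vanish, or their sum has dropped by at least $t$. At other points nothing changes.

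\subsection{Limits of Throughput and Availability}

The first theorem uses only bounded differences.

\begin{theorem}\label{thm:iso}
Let $S$ be a function of $n\ge1$ independent random variables with bounded differences and $\Prob(S>0)=\alpha<1$. Let $h$ be nondecreasing and zero on $(-\infty,0]$. There are $j\in\{1,\dots,n\}$ and $p\in[0,1]$ such that
\[ \Prob(B_{n,p}<j)=\alpha\qquad\text{and}\qquad\E[h(S)]\le\E[h(j-B_{n,p})]. \]
\end{theorem}

To read this as an isoperimetric theorem, let $S$ be the Hamming distance to a set and let $h$ be a step function. Among all sets of a given measure in all products of $n$ finite probability spaces, a neighborhood of a given radius is smallest for a Hamming ball in a cube with a suitable common bias.

The second condition in \eqref{eq:sb} restricts the index of the extremal ball to $j\le\kappa$.

\begin{theorem}\label{thm:integer}
Let $Z$ be an integer-valued self-bounding function of $n$ independent random variables.
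\begin{enumerate}
\item[(i)] For each integer $\kappa$ with $2\le\kappa\le n$, there are $j\in\{1,\dots,\kappa\}$ and $p\in[0,1]$ such that $W=\kappa-j+B_{n,p}$ satisfies
\[ \Prob(W<\kappa)=\Prob(Z<\kappa)\qquad\text{and}\qquad\Prob(W<\kappa-1)\ge\Prob(Z<\kappa-1). \]
\item[(ii)] Let $k\ge1$ be an integer and $\lambda>0$. If $\Prob(Z\ge k)\le\Prob(Y_\lambda\ge k)$, then $\Prob(Z\ge l)\le\Prob(Y_\lambda\ge l)$ for all integers $l\ge k$. If $\Prob(Z\ge k)\ge\Prob(Y_\lambda\ge k)$, then $\Prob(Z\ge l)\ge\Prob(Y_\lambda\ge l)$ for all integers $l\le k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}\maintext\end{theorem}

Adding dummy variables shows that $\tau\ge T_\kappa(\alpha)$ for $n<\kappa$ as well.

All of the extremal laws arise in kitchens. Create one resource for each set of $\kappa-j$ diners. With probability $p$ a diner orders a unit of everything, and otherwise a unit of each resource whose set contains that diner. The bottleneck load is then $\min(\kappa-j+B_{n,p},n)$.

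\begin{corollary}\label{cor:mean}
Let $\kappa\ge1$ be an integer, let $0<\mu<\kappa$, and define $\lambda$ by $\E[\min(Y_\lambda,\kappa)]=\mu$. Over all self-bounding functions of finitely many independent variables with $\E[Z]\le\mu$,
\[ \sup\Prob(Z\ge\kappa)=\Prob(Y_\lambda\ge\kappa). \]
\end{corollary}
\begin{proof}
We have $T_\kappa(\alpha)\le\tau\le\mu/\kappa$, so $\alpha\ge\Prob(Y_\lambda<\kappa)$. Conversely, for $0<\lambda'<\lambda$ and large $n$, the self-bounding function $\min(B_{n,\lambda'/n},\kappa)$ has mean below $\mu$. Its tail at $\kappa$ tends to $\Prob(Y_{\lambda'}\ge\kappa)$.
\end{proof}

\subsection{Analysis of Throughput and Availability}

Fix $h$ as in Theorem~\ref{thm:iso}. To a random slack $S$ we attach the point
\[ (\alpha,G)=\big(\Prob(S>0),\ \E[h(S)]\big). \]
A \emph{section} of a function is obtained by fixing some of its coordinates. The point of a function is the average of the points of its sections. For Theorems~\ref{thm:main} and~\ref{thm:integer} we take $S=\kappa-Z$ and, respectively,
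\[ h_1(s)=\max(s,0),\qquad h_2(s)=\ind\{s\ge2\}. \]
Thus $G=\kappa(1-\tau)$ for $h_1$, and $G=\Prob(Z<\kappa-1)$ for $h_2$ and integer-valued $Z$.

\begin{lemma}\label{lem:two}
If $S$ is a bounded function of independent variables, their laws can be replaced by laws supported on at most two points, keeping $\alpha$ fixed and not decreasing $G$.
\end{lemma}
\begin{proof}
Treat the coordinates one at a time. The mean of a bounded random vector in the plane lies in the convex hull of its values. So $(\alpha,G)$ lies in a possibly degenerate triangle whose vertices are points of sections. Move it vertically upward to an edge.
\end{proof}

On $\{0,1\}^n$, the \emph{bias} of a coordinate is its probability of being $1$. Write $b_{n,p}(l)=\Prob(B_{n,p}=l)$, and let $Q_{n,j}(p)$ be the point of $j-B_{n,p}$. For $1\le j\le n$, its first coordinate decreases strictly from $1$ to $0$ as $p$ runs over $[0,1]$. Hence $Q_{n,j}$ traces the graph of a continuous function $\Phi_{n,j}$ on $[0,1]$, which is differentiable on $(0,1)$.

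\begin{lemma}\label{lem:curve}
The function $\Phi_{n,j}$ is nondecreasing and convex. For $0<p<1$, its tangent at $Q_{n,j}(p)$ passes through $Q_{n-1,j}(p)$ and $Q_{n-1,j-1}(p)$, and has slope
\begin{equation}\label{eq:slope}
c_{n,j}(p)=\sum_{s\ge0}\big(h(s+1)-h(s)\big)\frac{b_{n-1,p}(j-1-s)}{b_{n-1,p}(j-1)} .
\end{equation}
Moreover, $\Phi_{n,j}\le\Phi_{n+1,j}$ and $\Phi_{n,j}\le\Phi_{n+1,j+1}$.
\end{lemma}
\begin{proof}
The identities
\[ Q_{n,j}=(1-p)Q_{n-1,j}+pQ_{n-1,j-1},\qquad \tfrac{d}{dp}Q_{n,j}=n(Q_{n-1,j-1}-Q_{n-1,j}) \]
give the tangent and its slope. The slope is a polynomial in $(1-p)/p$ with nonnegative coefficients, so it is nonnegative and nondecreasing in $\alpha$. The last two inequalities hold because a convex function lies above its tangents.
\end{proof}

The next lemma describes how the curves are ordered. It concerns only binomial distributions and is proved in the appendix. For $1\le j<n$, put $\Delta_{n,j}=\Phi_{n,j+1}-\Phi_{n,j}$.

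\begin{lemma}\label{lem:order}
Let $h\in\{h_1,h_2\}$, $1\le j<n$ and $0<\alpha<1$. If $\Delta_{n,j}(\alpha)\le0$, then
\begin{enumerate}
\item[(a)] $\Delta_{n,j}\le0$ on $(0,\alpha]$;
\item[(b)] $\Delta_{n,j+1}(\alpha)\le0$, provided $j+1<n$;
\item[(c)] $\Delta_{n+1,j+1}(\alpha)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
We show that $G\le\max_{j\le n}\Phi_{n,j}(\alpha)$ by induction on $n$. The case $\alpha=0$ is trivial, so let $0<\alpha<1$. Replacing $S$ by $\max(\lceil S\rceil,0)$ preserves $\alpha$ and bounded differences, and does not decrease $G$. The new function has a zero, so its values lie in $\{0,\dots,n\}$. For $n=1$ this gives $G=\alpha h(1)=\Phi_{1,1}(\alpha)$.

Let $n\ge2$. By Lemma~\ref{lem:two} and compactness, the maximum of $G$ at the given $\alpha$ is attained by such a function on $\{0,1\}^n$, with some biases $p_1,\dots,p_n$. If any maximizer has a bias equal to $0$ or $1$, we are done by induction and Lemma~\ref{lem:curve}. Assume that none does. Then, in any maximizer, the two sections in a coordinate have different values of $\alpha$. Otherwise we could fix that coordinate at the value with the larger $G$.

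\emph{Step 1: some maximizer is nonincreasing.} Let $S_0,S_1$ be the sections in one coordinate. The points of
\[ \min(S_0,S_1),\quad S_0,\quad\max(S_0,S_1),\quad S_1 \]
are consecutive vertices of a possibly degenerate parallelogram, and $(\alpha,G)$ lies on a diagonal. Move it vertically upward to an edge. The two functions at the ends of this edge are pointwise ordered and differ by at most one. Use them as the new sections, with the larger at $0$, and choose the bias that gives the new point. Maxima and minima preserve bounded differences and monotonicity in the other coordinates. So we may treat each coordinate in turn.

\emph{Step 2: the biases are equal.} Take any nonincreasing maximizer and any two coordinates, labeled $1$ and $2$ so that $p_1\ge p_2$. Write $q_i=1-p_i$, and let $S_{00},S_{10},S_{01},S_{11}$ be the four sections. We claim that
\begin{equation}\label{eq:sym}
p_1=p_2\qquad\text{and}\qquad\Prob(S_{10}>0)=\Prob(S_{01}>0).
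\end{equation}
View $\alpha$ and $G$ as functions of the two biases $(t_1,t_2)$. They are affine in each variable, and $\nabla\alpha\ne0$ at $(p_1,p_2)$. So there are a Lagrange multiplier $c$ and a number $\beta$ such that $L=G-c\alpha$ satisfies
\[ L(t_1,t_2)=L(p_1,p_2)+\beta(t_1-p_1)(t_2-p_2). \]
By monotonicity, $\alpha$ takes its original value somewhere on the boundary path from $(p_1,0)$ through $(1,0)$ to $(1,p_2)$. If $\beta\le0$, that point is a maximizer with a bias in $\{0,1\}$. Hence $\beta>0$.

Now replace the section $S_{01}$ by a copy of $S_{10}$, and give both coordinates bias $t$. The new function has bounded differences. By monotonicity, some $t\in[0,1]$ restores the original $\alpha$. For this $t$, the change in $G$ is $\beta$ times
\begin{align*}
&(1-t)^2p_1p_2-2t(1-t)q_1p_2+t^2q_1q_2\\
&\qquad=\big((1-t)\sqrt{p_1p_2}-t\sqrt{q_1q_2}\big)^2+2t(1-t)\sqrt{q_1p_2}\,\big(\sqrt{p_1q_2}-\sqrt{q_1p_2}\big).
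\end{align*}
Both terms on the right are nonnegative, so by maximality both vanish. This forces $0<t<1$ and then $p_1=p_2=t$. Since the replacement did not change $\alpha$, we obtain \eqref{eq:sym}.

\emph{Step 3: the set $\{S>0\}$ is a ball.} Replace $S_{10}$ and $S_{01}$ by their maximum and minimum. Since $p_1=p_2$, the law of $S$ is unchanged, so this is another nonincreasing maximizer. Applying \eqref{eq:sym} to it gives
\[ \Prob\big(\max(S_{10},S_{01})>0\big)=\Prob\big(\min(S_{10},S_{01})>0\big). \]
Every point of the cube has positive probability, so $\{S_{10}>0\}=\{S_{01}>0\}$. Thus the down-set $\{S>0\}$ is invariant under all transpositions, and equals $\{x:\sum_ix_i<j\}$ for some $1\le j\le n$. Bounded differences give $S(x)\le(j-\sum_ix_i)_+$. Therefore $G\le\Phi_{n,j}(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:integer} and~\ref{thm:main}]
For $\kappa=1$, Theorem~\ref{thm:main} is the inequality $\tau\ge1-\alpha$, which is clear. Let $\kappa\ge2$. We work either with $h_1$ and all self-bounding functions, or with $h_2$ and the integer-valued ones. Put $\Psi_n=\max_{1\le j\le\kappa}\Phi_{n,j}$. This function is continuous, nondecreasing and convex, and $\Psi_n\le\Psi_{n+1}$. The binomial statements of both theorems say that the point of $\kappa-Z$ satisfies
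\begin{equation}\label{eq:goal}
G\le\Psi_n(\alpha)\qquad(n\ge\kappa).
\end{equation}
This holds when $\alpha=0$, since then $G=0$. It holds when $\alpha=1$, since $G\le h(\kappa)=\Phi_{n,\kappa}(1)$. For $n=\kappa$ it follows from Theorem~\ref{thm:iso}. Suppose that $n>\kappa$ and that \eqref{eq:goal} holds for $n-1$ but fails for $n$.

\emph{Step 1: a worst counterexample.} By truncation and Lemma~\ref{lem:two}, the supremum of $G-\Psi_n(\alpha)$ over all product spaces equals its supremum over self-bounding functions $f:\{0,1\}^n\to[0,\kappa]$ and biases in $[0,1]^n$. These pairs form a compact set, on which $G$ is continuous and $\alpha$ is lower semicontinuous. So the supremum $\varepsilon>0$ is attained. Fix a maximizer. It has $0<\alpha<1$, and by induction all its biases lie in $(0,1)$.

\emph{Step 2: the tangent line.} Theorem~\ref{thm:iso} gives $\Psi_n(\alpha)<G\le\max_{j\le n}\Phi_{n,j}(\alpha)$. Hence $\Delta_{n,j}(\alpha)>0$ for some $j\ge\kappa$. By Lemma~\ref{lem:order}(b), $\Delta_{n,l}(\alpha)>0$ for all $1\le l\le\kappa$, so $\Psi_n=\Phi_{n,\kappa}$ near $\alpha$. By parts (c) and (a), $\Delta_{n-1,l}>0$ on $[\alpha,1)$ for all $1\le l<\kappa$, so $\Psi_{n-1}=\Phi_{n-1,\kappa}$ on $[\alpha,1)$.

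Choose $p$ with $\Prob(B_{n,p}<\kappa)=\alpha$. Let $\ell$ be the tangent to $\Phi_{n,\kappa}$ at $\alpha$, with slope $c=c_{n,\kappa}(p)$, and put
\[ \alpha'=\Prob(B_{n-1,p}<\kappa)=\alpha+p\,b_{n-1,p}(\kappa-1)\in(\alpha,1). \]
By Lemma~\ref{lem:curve}, $\Psi_{n-1}(\alpha')=\Phi_{n-1,\kappa}(\alpha')=\ell(\alpha')$. Also $\Psi_{n-1}(\alpha)\le\Psi_n(\alpha)=\ell(\alpha)$. Convexity gives
\begin{equation}\label{eq:below}
\Psi_{n-1}\le\ell\quad\text{on }[\alpha,\alpha'].
\end{equation}

\emph{Step 3: every coordinate has large influence.} Fix a coordinate $i$, with sections $f^0,f^1$. Put $f^\vee=\max(f^0,f^1)$ and $f^\wedge=\min(f^0,f^1)=f_i$. For $y\in\{0,1,\vee,\wedge\}$, let $(\alpha_y,G_y)$ be the point of $\kappa-f^y$. Write $L_y=G_y-c\alpha_y$ and $L=G-c\alpha$.

Give coordinate $i$ a third possible value $\vee$, with section $f^\vee$. The extended function is self-bounding. At old points nothing changes. At a new point where $f^\vee=f^y$ with $y\in\{0,1\}$, each possible decrease is at most the corresponding decrease at $y$, because $f^\vee\ge f^y$ everywhere.

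We may therefore mix a small mass at any $y\in\{0,1,\vee\}$ into the law of coordinate $i$. Maximality gives $L_y\le L$ for these three values. Since $L$ is an average of $L_0$ and $L_1$ with positive weights, $L_0=L_1=L$. Since $L_\wedge+L_\vee=L_0+L_1$, it follows that $L_\wedge\ge L$.

Choose $y\in\{0,1\}$ with $\alpha_y\ge\alpha$. From $L_y=L$ and the induction hypothesis,
\[ \ell(\alpha_y)+\varepsilon=G_y\le\Psi_{n-1}(\alpha_y). \]
By \eqref{eq:below}, $\alpha_y>\alpha'$, and so $\alpha_\wedge>\alpha'$. Writing $a_i=\alpha_\wedge-\alpha$ and $d_i=G_\wedge-G$, we have shown that
\begin{equation}\label{eq:infl}
a_i>p\,b_{n-1,p}(\kappa-1)\qquad\text{and}\qquad d_i\ge c\,a_i\qquad\text{for every }i.
\end{equation}

\emph{Step 4: the influences are too large in total.} First let $h=h_1$. Then $c=\Prob(B_{n-1,p}<\kappa)/b_{n-1,p}(\kappa-1)>1$, and \eqref{eq:infl} gives
\[ \sum_i(d_i-a_i)>np\,\Prob(B_{n-1,p}<\kappa-1)=\E\big[B_{n,p}\ind\{B_{n,p}<\kappa\}\big]=\kappa\alpha-\Psi_n(\alpha). \]
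On the other hand, $d_i-a_i$ is the expectation of
\[ (\kappa-1-f_i)\ind\{f_i<\kappa\}-(\kappa-1-f)\ind\{f<\kappa\}. \]
This equals $f-f_i$ where $f<\kappa$. It is at most $0$ where $f\ge\kappa$, since there $f_i\ge\kappa-1$. By \eqref{eq:sb},
\[ \sum_i(d_i-a_i)\le\E\big[Z\ind\{Z<\kappa\}\big]=\kappa\alpha-G. \]
The two bounds contradict $G>\Psi_n(\alpha)$.

Now let $h=h_2$. Then $c=b_{n-1,p}(\kappa-2)/b_{n-1,p}(\kappa-1)>0$, and \eqref{eq:infl} gives
\[ \sum_id_i>np\,b_{n-1,p}(\kappa-2)=(\kappa-1)b_{n,p}(\kappa-1)=(\kappa-1)\big(\alpha-\Psi_n(\alpha)\big). \]
But $d_i=\Prob(f=\kappa-1,\ f_i=\kappa-2)$, so \eqref{eq:sb} gives $\sum_id_i\le(\kappa-1)(\alpha-G)$. This is again a contradiction, and \eqref{eq:goal} is proved.

\emph{Step 5: the Poisson limit.} By Lemma~\ref{lem:curve}, $\Psi_n\le\Phi_{N,\kappa}$ for all $N\ge n+\kappa$. As $N\to\infty$, the point $Q_{N,\kappa}(\lambda/N)$ tends to that of $\kappa-Y_\lambda$. Hence
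\[ \Psi_n\big(\Prob(Y_\lambda<\kappa)\big)\le\E[h(\kappa-Y_\lambda)]\qquad(\lambda\ge0). \]
For $h_1$, this and \eqref{eq:goal} give $\tau\ge T_\kappa(\alpha)$. For $h_2$, after adding dummy variables if necessary, they give
\[ \Prob(Z<\kappa-1)\le g_\kappa\big(\Prob(Z<\kappa)\big)\qquad\text{for every }\kappa\ge2, \]
where $g_\kappa$ is the increasing bijection of $[0,1]$ that sends $\Prob(Y_\lambda<\kappa)$ to $\Prob(Y_\lambda<\kappa-1)$. Iterating upward and downward from $k$ proves Theorem~\ref{thm:integer}(ii).
\end{proof}

\section{Multi-Unit Posted-Price Mechanisms}\label{sec:price}

\subsection{Model}
We use the single-good model of \cite[Section 3]{GHSV}. A seller posts a per-unit price for $K$ units. Quasi-linear buyers have independent value functions on $[0,1]$ that vanish at $0$, and a best purchase exists at every level of remaining stock. The arrival order is adversarial.

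Let $D_i$ be buyer $i$'s unconstrained demand, let $D=\sum_iD_i$, and let $\delta$ be the probability that $D-D_i>K-1$ for some $i$. Proposition 4 of \cite{GHSV} states that the ratio of expected welfare to the offline optimum is at least $\min(\frac{K-1}{K}\tau,\,1-\delta)$, where $\tau$ is the throughput of $D$ at supply $K-1$.

\subsection{Results}
\begin{corollary}
Let $K\ge2$ be an integer and $\delta<1$, and define $\lambda$ by $\Prob(Y_\lambda\ge K-1)=\delta$. The welfare ratio is at least
\[ \min\left(\frac{\E[\min(Y_\lambda,K-1)]}{K},\ 1-\delta\right). \]
\end{corollary}
\begin{proof}
We have $\Prob(D<K-1)\le1-\delta$, so Theorem~\ref{thm:main} gives $\tau\ge T_{K-1}(1-\delta)$.
\end{proof}

This is the curve that \cite{GHSV} use as the benchmark for their welfare bounds.

\section{Transaction fee mechanism design}\label{sec:tfm}

A posted base fee has good incentive properties when all demand at that fee fits in the block, which is why availability matters for blockchains \cite{GHSV}. Under multidimensional metering \cite{EIP}, resources are counted separately, and the most used one determines whether the block is full and how the fee moves. Wu et al.\ \cite{WSLV} compare fee designs for several resources using calibrated demand.

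Such a protocol targets the throughput of the bottleneck load. As in \cite{GHSV}, we assume that demands are independent at the current fee and that the fee achieves its target, and we ignore the rounding caused by indivisible transactions. Suppose no transaction uses more than $1/40$ of any resource, so that $\kappa=40$. Evaluating Theorem~\ref{thm:main} gives the following lower bounds on availability.
\begin{center}
\begin{tabular}{ccc}
throughput & reported in \cite{GHSV}, one resource & Theorem~\ref{thm:main}, any number of resources\\\hline
$50\%$ & $99.9\%$ & $99.994\%$\\
$60\%$ & $99.66\%$ & $99.82\%$
\end{tabular}
\end{center}
Up to rounding, the last column cannot be improved under these assumptions. A protocol that meters more resources can therefore keep its bottleneck target and its worst-case guarantee.

\section{Conclusions and future work}

At integer supply, the Poisson curve is the exact limit of throughput and availability for every independent system whose load is self-bounding. For a fixed number of users and an unrestricted number of resources, the exact limit is an envelope of shifted binomial curves.

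Two questions remain. At non-integer supply, we know only that the limit lies between the curves of the adjacent integers. Also, bottleneck throughput gives no lower bound on the use of the other resources, so a multi-resource welfare guarantee needs an additional argument about prices.

\appendix
\section{Proof of Lemma~\ref{lem:order}}

For $\alpha\in(0,1)$, choose $0<p<r<1$ with $\Prob(B_{n,p}<j)=\Prob(B_{n,r}<j+1)=\alpha$, and put
\[ F(l)=\Prob(B_{n,r}\le l)-\Prob(B_{n,p}\le l-1),\qquad0\le l\le n. \]
Then $F(0)>0$, $F(j)=0$ and $F(n)>0$. Moreover,
\begin{equation}\label{eq:incr}
F(l)-F(l-1)=b_{n,r}(l)-b_{n,p}(l-1),
\end{equation}
and
\begin{equation}\label{eq:delta}
\Delta_{n,j}(\alpha)=\sum_{l=0}^{j-1}F(l)\quad\text{for }h_1,\qquad\Delta_{n,j}(\alpha)=F(j-1)\quad\text{for }h_2 .
\end{equation}
In particular $\Delta_{n,1}>0$ on $(0,1)$, so we may assume $j\ge2$.

\paragraph{Part (a).} It suffices to show that $\Delta_{n,j}$ has positive derivative at each of its zeros in $(0,1)$. So assume $\Delta_{n,j}(\alpha)=0$. We must show that $\rho=c_{n,j+1}(r)/c_{n,j}(p)$ exceeds $1$.

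Put $M=n-j$. Differentiating the binomial distribution function in its bias gives
\[ F(l)=b_{n,p}(l)-\int_p^rn\,b_{n-1,x}(l)\,dx. \]
Since $F(j)=0$, the function $n\,b_{n-1,x}(j)/b_{n,p}(j)$ is a probability density on $[p,r]$. Let $X$ have this density, and put $\Theta=\frac{p(1-X)}{X(1-p)}$. This variable is positive and not constant. Using
\begin{equation}\label{eq:bin}
n(1-x)\,b_{n-1,x}(l)=(n-l)\,b_{n,x}(l),
\end{equation}
we obtain
\begin{equation}\label{eq:mom}
F(j-s)=b_{n,p}(j-s)\Big(1-\frac{M+s}{M}\,\E[\Theta^s]\Big),\qquad0\le s\le j.
\end{equation}
Combining the case $s=1$ with \eqref{eq:incr} gives
\begin{equation}\label{eq:first}
\frac{b_{n,r}(j)}{b_{n,p}(j-1)}=\frac{M+1}{M}\,\E[\Theta].
\end{equation}

For $h_2$ we have $F(j-1)=0$. Thus $\E[\Theta]=M/(M+1)$ and $b_{n,r}(j)=b_{n,p}(j-1)$. Also, \eqref{eq:incr} and \eqref{eq:mom} with $s=2$ give $b_{n,r}(j-1)=\frac{M+2}{M}\E[\Theta^2]\,b_{n,p}(j-2)$. By \eqref{eq:slope} and \eqref{eq:bin},
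\[ \rho=\frac{(M+1)\,b_{n,r}(j-1)}{M\,b_{n,r}(j)}\cdot\frac{(M+1)\,b_{n,p}(j-1)}{(M+2)\,b_{n,p}(j-2)}=\frac{\E[\Theta^2]}{\E[\Theta]^2}>1. \]

For $h_1$, let $G$ be the common value of the two curves at $\alpha$. Let $I$ have the law of $j-B_{n,p}$ conditioned to be positive, with mean $\eta=G/\alpha$. By \eqref{eq:slope} and \eqref{eq:bin},
\[ c_{n,j+1}(r)=\frac{G+(M-1)\alpha}{M\,b_{n,r}(j)},\qquad c_{n,j}(p)=\frac{G+M\alpha}{(M+1)\,b_{n,p}(j-1)}. \]
With \eqref{eq:first}, this gives $\rho=\theta/\E[\Theta]$, where $\theta=1-1/(M+\eta)$.

Suppose that $\E[\Theta]\ge\theta$. By \eqref{eq:delta}, \eqref{eq:mom} and Jensen's inequality, which is strict for $s=2$,
\[ M=\sum_{s=1}^j\Prob(I=s)(M+s)\,\E[\Theta^s]>\E\big[(M+I)\theta^I\big]. \]
On the other hand, $(M+s)\theta^s-(M+s-1)\theta^{s-1}=\theta^{s-1}\frac{\eta-s}{M+\eta}$. Telescoping gives
\[ \E\big[(M+I)\theta^I\big]-M=\frac{\E[w(I)(\eta-I)]}{M+\eta},\qquad\text{where }w(s)=\theta^{s-1}\frac{\Prob(I\ge s)}{\Prob(I=s)}. \]
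Binomial probabilities are log-concave, so $w$ is nonincreasing on $\{1,\dots,j\}$. Two nonincreasing functions of $I$ have nonnegative covariance, and $\E[\eta-I]=0$. So $\E[(M+I)\theta^I]\ge M$, a contradiction. Hence $\rho>1$.

\paragraph{A sign condition.} For the remaining parts, assume only that $\Delta_{n,j}(\alpha)\le0$. We claim that
\begin{equation}\label{eq:sign}
F(j+1)>0.
\end{equation}
By \eqref{eq:delta}, $F(l)\le0$ for some $l<j$. Suppose also that $F(j+1)\le0$. Since $F(0)>0$, $F(j)=0$ and $F(n)>0$, there are four increasing indices in $\{1,\dots,n\}$ at which the increment \eqref{eq:incr} is negative, nonnegative, nonpositive and positive, in that order.

The increment at $x$ has the sign of
\[ \psi(x)=\log\frac{b_{n,r}(x)}{b_{n,p}(x-1)}=\log\frac{n+1-x}{x}+ux+v, \]
where $u$ and $v$ are constants. The last expression extends $\psi$ to the real interval $(0,n+1)$. By the mean value theorem, $\psi'$ is positive, nonpositive and positive at three increasing points. This is impossible, because $\psi'(x)=u-\frac1x-\frac1{n+1-x}$ is concave. This proves \eqref{eq:sign}.

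\paragraph{Part (b).} Keep $p$ fixed. Each $F(l)$ with $l<n$ is strictly decreasing in $r$. By \eqref{eq:sign}, the value of $r$ that makes $F(j+1)$ vanish is larger than the present one. At that value $F(j)<0$, and for $h_1$ also $\sum_{l\le j}F(l)<0$. By \eqref{eq:delta}, $\Delta_{n,j+1}$ is negative at $\Prob(B_{n,p}<j+1)\in(\alpha,1)$. Part (a) then gives $\Delta_{n,j+1}(\alpha)\le0$.

\paragraph{Part (c).} Let $S^+=j+1-B_{n,r}$ and $S^-=j-B_{n,p}$, and put
\[ G^\pm=\E[h(S^\pm)],\qquad z^\pm=\Prob(S^\pm=0),\qquad N^\pm=\E[h(S^\pm+1)-h(S^\pm)]. \]
Then $\Delta:=G^+-G^-\le0$, and $z^+-z^-=F(j+1)>0$.

By Lemma~\ref{lem:curve}, the tangent to $\Phi_{n+1,j+1}$ at bias $p$ passes through $(\alpha,G^-)$ and has slope $c=N^-/z^-$. Conditioning on one trial gives
\[ Q_{n+1,j+2}(r)=\big(\alpha+(1-r)z^+,\ G^++(1-r)N^+\big). \]
The height of this point above that tangent is
\[ H=\Delta+(1-r)\big(N^+-N^--c\,(z^+-z^-)\big). \]
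For $h_1$ we have $N^\pm=\alpha+z^\pm$ and $c\ge1$, so $H\le\Delta\le0$. For $h_2$ we have $N^\pm=\alpha-G^\pm$ and $c\ge0$, so $H\le r\Delta\le0$. Since $\Phi_{n+1,j+1}$ lies above its tangent, $\Delta_{n+1,j+1}\le0$ at $\alpha+(1-r)z^+\in(\alpha,1)$. Part (a) then gives $\Delta_{n+1,j+1}(\alpha)\le0$. \qed

\end{document}
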